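\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator*{\Min}{minimize\quad}
\newcommand{\st}{\mbox{subject to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A short primal convergence proof for linearized Bregman iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dai, Deng and Zhang recast the linearized Bregman iterations as a cut-and-project method. They proved that, with constant or exact step-sizes, it converges to the optimal solution of a class of convex bilevel problems. We give a short, self-contained proof of this theorem under the same hypotheses. Completing a square shows that the iterates are bounded and that their cluster points are feasible. Translating the iterates by one fixed vector then shows that each cluster point is optimal. The proof uses no Bregman distance, no bound on the dual iterates and no preliminary theorem on convergence to a feasible point. It also adapts to problems whose dual iterates diverge.
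\end{abstract}

\section{Introduction}

The linearized Bregman iterations (LBreI) \cite{YOGD} select a structured solution of a linear system $Ax=b$, where $A\in\RR^{m\times n}$. In sparse recovery, the target problem is
\begin{equation}\label{BP}
\Min \lambda\|x\|_1+\tfrac12\|x\|^2,~~\st~~Ax=b,
\end{equation}
and the method alternates a gradient step with soft shrinkage at level $\lambda>0$:
\[
x_{k+1}^*=x_k^*-t_kA^T(Ax_k-b),\qquad x_{k+1}=\mathcal S_\lambda(x_{k+1}^*).
\]

Its convergence has been explained in several ways. Cai, Osher and Shen \cite{COS} analyzed the scheme directly, and Yin \cite{Yin} recognized it as a gradient method for the dual of \eqref{BP}. Lorenz, Sch\"opfer and Wenger \cite{LSW} derived it from Bregman projections onto halfspaces. Dai, Deng and Zhang \cite{DDZ} carried this last viewpoint over to the bilevel problem
\begin{equation}\label{bilevel}
\Min \omega(x),~~\st~~x\in\arg\min f,
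\end{equation}
with $\omega$ strongly convex and $f$ convex and smooth. Their main theorem \cite[Theorem 4.2]{DDZ}, restated below as Theorem \ref{main}, gives convergence to the optimal solution when $f(x)=g(Ax)$ for suitable $g$ and $A$.

The proof in \cite{DDZ} has four stages: a descent lemma for the Bregman distance, a lemma on limits of such distances, a theorem on convergence to some feasible point, and the identification of that point through a bounded sequence of multipliers. The second and fourth stages rely on the local boundedness of $\partial\omega$. A similar plan appears in \cite[Theorem 4.1]{ZZY}. The shortest earlier argument that we know to adapt to this setting is \cite[Theorem 2.7 and Corollary 2.9]{LSW}, which proves optimality for consistent linear constraints. After a descent estimate, it bounds $\{x_k^*\}$ by the coercivity of the conjugate $\omega^*$ and extracts a dual limit. It then applies the descent estimate again to get convergence of $\{x_k\}$, and checks the optimality conditions at the limit. All these proofs control the dual sequence, although the conclusion concerns only the primal one. This suggests a question:
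\begin{quote}
\textit{Can the limit of LBreI be identified without estimating the dual iterates?}
\end{quote}

It can. Each iterate already minimizes $\omega$ over its own translate of $\ker A$:
\begin{equation}\label{key}
\omega(x_k)\le\omega(x_k+v)\qquad\text{for all }v\in\ker A.
\end{equation}
No dual variable occurs in \eqref{key}, so for fixed $v$ it passes to cluster points by the continuity of $\omega$.

Several ingredients come from earlier work. It is classical that the dual iterates stay in the range of $A^T$, so that a feasible iterate is optimal \cite{Bregman,YOGD}. This invariance also underlies the implicit bias of mirror descent \cite{GLSS}; see \cite{PZTT,VMRV} for recent results with differentiable kernels. Our Lemma \ref{ascent} is a form of the descent lemma \cite[Lemma 3.1]{DDZ}. We prove it by accumulating affine functions, as in Nesterov's dual averaging \cite{Nesterov}, and the dual ascent reading of LBreI goes back to \cite{Yin}. Our treatment of strictly convex $g$ is the same as in \cite[Remark 2.8]{VMRV}. The step that we have not seen in earlier analyses of LBreI is to apply the invariance at infeasible iterates, in the form \eqref{key}, and to take the limit only afterwards.

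This note contributes the following:
\begin{itemize}
\item We prove \cite[Theorem 4.2]{DDZ} in full, for both step-size rules and both conditions on $g$ and $A$. One paragraph based on \eqref{key} replaces the last three stages of the original proof. The first stage is reduced to completing a square.
\item We show that the dual bound is not hidden elsewhere in the argument: with a small change, the proof covers kernels on polyhedra, for which $\|x_k^*\|$ can tend to infinity.
\end{itemize}

Section \ref{prelim} collects elementary facts. Section \ref{frame} describes the algorithm and proves the one estimate that we need. Section \ref{conv} proves the main theorem and then records some by-products.

\section{Preliminaries}\label{prelim}

\subsection{Notation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathcal R(A)$ and $\ker A$ for the range and null space of $A$. A function $\psi$ is $\mu$-strongly convex, with $\mu>0$, if $\psi-\frac\mu2\|\cdot\|^2$ is convex. A function is $L$-smooth, with $L>0$, if it is differentiable and its gradient is $L$-Lipschitz.

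\subsection{Convex analysis tools}
We use three textbook facts \cite{Beck,Rockafellar}. First, a $\mu$-strongly convex $\psi:\RR^n\to\RR$ is continuous and has a unique minimizer on every nonempty closed convex set. Its minimizer $u$ on $\RR^n$ satisfies
\begin{equation}\label{growth}
\psi(x)\ge\psi(u)+\tfrac\mu2\|x-u\|^2\qquad\text{for all }x.
\end{equation}
Second, an $L$-smooth $f$ satisfies
\begin{equation}\label{upper}
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2\qquad\text{for all }x,h.
\end{equation}
The third fact serves only to read the notation of the algorithm. For strongly convex $\omega$, the conjugate $\omega^*(p):=-\min(\omega-\langle p,\cdot\rangle)$ is differentiable, and
\begin{equation}\label{dict}
x=\nabla\omega^*(p)\iff p\in\partial\omega(x)\iff x\text{ minimizes }\omega-\langle p,\cdot\rangle.
\end{equation}

The cuts in the algorithm come from a special case of the Baillon--Haddad inequality \cite{BH}. We include its standard proof.

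\begin{lemma}\label{cut}
Let $f:\RR^n\to\RR$ be convex and $L$-smooth, and let $z$ minimize $f$. For any $x$, the vector $a=\nabla f(x)$ satisfies $\langle a,z-x\rangle+\frac1L\|a\|^2\le0$.
\end{lemma}

\begin{proof}
Apply in turn convexity, \eqref{upper} at $z$ (where $\nabla f=0$), the minimality of $z$, and \eqref{upper} at $x$:
\[
f(x)+\langle a,z+\tfrac aL-x\rangle\le f(z+\tfrac aL)\le f(z)+\tfrac{\|a\|^2}{2L}\le f(x-\tfrac aL)+\tfrac{\|a\|^2}{2L}\le f(x).\qedhere
\]
\end{proof}

\section{The algorithmic framework}\label{frame}

\subsection{The problem formulation}
We study \eqref{bilevel} under the standing assumptions of \cite{DDZ}:
\begin{itemize}
\item $\omega:\RR^n\to\RR$ is $\mu$-strongly convex, and need not be differentiable;
\item $f:\RR^n\to\RR$ is convex and $L$-smooth, and $\overline X:=\arg\min f$ is nonempty.
\end{itemize}
The unique minimizer of $\omega$ on $\overline X$ is denoted by $\bar x$.

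\subsection{Sketch of idea}
Each iteration adds a multiple of an affine cut to a strongly convex function and minimizes the sum. The minimum value goes up, while the value at $\bar x$ does not. This confines the iterates to a ball and drives their gradients to zero, so every cluster point $\hat x$ is feasible. We then compare $x_k$ with its translate $x_k+(\bar x-\hat x)$. The dual iterate is exactly orthogonal to this displacement, so its size plays no role.

\subsection{Iterate scheme and ascent lemma}
Algorithm \ref{alg} is the method of \cite{DDZ}. With the exact step-size, it is a Bregman projection onto the halfspace $\{x:\langle a_k,x\rangle\le\beta_k\}$, although we do not need this interpretation.

\begin{algorithm}[htb]
\caption{The cut-and-project method of \cite{DDZ}}\label{alg}
\begin{algorithmic}[1]
\STATE Take $x_0\in\RR^n$ and $x_0^*\in\partial\omega(x_0)$.
\FOR{$k=0,1,\dots$}
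\STATE Put $a_k=\nabla f(x_k)$ and $\beta_k=\langle a_k,x_k\rangle-\frac1L\|a_k\|^2$, and choose $t_k>0$.
\STATE Put $x_{k+1}^*=x_k^*-t_ka_k$ and $x_{k+1}=\nabla\omega^*(x_{k+1}^*)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The step-sizes follow one of two rules:
\begin{description}
\item[(C)] \emph{Constant:} $t_k=s$ for a fixed $s\in(0,\frac{2\mu}L)$.
\item[(E)] \emph{Exact:} $t_k$ is any minimizer of $\omega^*(x_k^*-ta_k)+\beta_kt$ over $t>0$. In this case we put $s:=\frac\mu L$.
\end{description}
Under either rule, $c:=\frac sL-\frac{s^2}{2\mu}$ is positive. Define
\[
\ell_k(x):=\langle a_k,x\rangle-\beta_k=\langle a_k,x-x_k\rangle+\tfrac1L\|a_k\|^2,
\qquad
\psi_k:=\omega-\langle x_0^*,\cdot\rangle+\sum_{i<k}t_i\ell_i.
\]
Since $\psi_k=\omega-\langle x_k^*,\cdot\rangle-\sum_{i<k}t_i\beta_i$, this function is $\mu$-strongly convex, and its minimizer is $x_k$ by \eqref{dict}. The same formula gives
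\[
\min(\psi_k+t\ell_k)=-\omega^*(x_k^*-ta_k)-\beta_kt-\sum_{i<k}t_i\beta_i.
\]
Thus rule (E) says that $t_k$ maximizes $\min(\psi_k+t\ell_k)$ over $t>0$.

\begin{lemma}[Basic ascent lemma]\label{ascent}
Under rule {\rm(C)} or {\rm(E)}, for all $k\ge0$ and $z\in\overline X$,
\begin{equation}\label{updown}
\psi_{k+1}(z)\le\psi_k(z)\qquad\text{and}\qquad\min\psi_{k+1}\ge\min\psi_k+c\|a_k\|^2.
\end{equation}
Consequently, $\{x_k\}$ is bounded and all its cluster points lie in $\overline X$.
\end{lemma}

\begin{proof}
The first inequality holds because $\ell_k(z)\le0$ by Lemma \ref{cut}. For the second, use \eqref{growth} and complete the square: for every $x$,
\[
\psi_k(x)+s\ell_k(x)\ge\min\psi_k+\tfrac\mu2\|x-x_k\|^2+s\langle a_k,x-x_k\rangle+\tfrac sL\|a_k\|^2\ge\min\psi_k+c\|a_k\|^2.
\]
Both rules give $\min\psi_{k+1}\ge\min(\psi_k+s\ell_k)$, so \eqref{updown} follows. By \eqref{growth} and \eqref{updown},
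\[
\tfrac\mu2\|\bar x-x_k\|^2\le\psi_k(\bar x)-\min\psi_k\le\psi_0(\bar x)-\min\psi_0-c\sum_{i<k}\|a_i\|^2.
\]
Hence $\{x_k\}$ is bounded and $\nabla f(x_k)=a_k\to0$. Every cluster point is therefore a zero of $\nabla f$, and so minimizes the convex function $f$.
\end{proof}

\section{Convergence Analysis}\label{conv}

\subsection{Convergence to the optimal solution}

\begin{theorem}[Dai, Deng and Zhang {\cite[Theorem 4.2]{DDZ}}]\label{main}
Let $f(x)=g(Ax)$, with $A\in\RR^{m\times n}$ and $g:\RR^m\to\RR$ convex and differentiable. Suppose that
\begin{enumerate}
\item[(i)] $A$ is surjective and $g$ has exactly one minimizer, or
\item[(ii)] $g$ is strictly convex.
\end{enumerate}
Run Algorithm \ref{alg} with rule {\rm(C)} or {\rm(E)} from $x_0^*\in\partial\omega(x_0)\cap\mathcal R(A^T)$. Then $x_k\to\bar x$.
\end{theorem}

\begin{proof}
By Lemma \ref{ascent}, it suffices to show that any cluster point $\hat x\in\overline X$ equals $\bar x$. Both $A\hat x$ and $A\bar x$ minimize $g$ on the subspace $\mathcal R(A)$, and each of (i) and (ii) allows only one such minimizer. So $v:=\bar x-\hat x$ lies in $\ker A$. Since $x_0^*$ and all the gradients $a_i=A^T\nabla g(Ax_i)$ lie in $\mathcal R(A^T)$, we have $\langle x_k^*,v\rangle=0$ for every $k$. As $x_k$ minimizes $\omega-\langle x_k^*,\cdot\rangle$, this gives
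\[
\omega(x_k)\le\omega(x_k+v).
\]
Let $x_k\to\hat x$ along a subsequence. By continuity, $\omega(\hat x)\le\omega(\hat x+v)=\omega(\bar x)$. Since $\bar x$ is the unique minimizer of $\omega$ on $\overline X$, we conclude that $\hat x=\bar x$.
\end{proof}

The main theorem is now proved, and nothing below is needed for it.

We add two comments on rule (E). First, an exact step-size always exists. If $a_k=0$, every $t>0$ is exact. Otherwise, consider $t\mapsto\min(\psi_k+t\ell_k)$, which is finite and concave on $\RR$, hence continuous. It tends to $-\infty$ as $t\to+\infty$ because $\ell_k$ takes negative values, and it is larger at $\mu/L$ than at $0$ by the completed square above. It therefore attains its maximum over $t>0$.

Second, exact step-sizes can exceed $2\mu/L$. Take $n=1$, $\omega(x)=2|x|+\frac12x^2$, $f(x)=\frac12(x-1)^2$ and $x_0=x_0^*=0$, so that $\mu=L=1$. Rule (E) minimizes $\frac12\max\{t-2,0\}^2-t$ and gives $t_0=3$. The upper bound $\mu/L$ stated in \cite[Theorem 3.1]{DDZ} thus fails in general. Neither the original proof of Theorem \ref{main} nor ours uses it.

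\subsection{Convergence to a feasible point and linear convergence}
Two companion results of \cite{DDZ}, which do not assume $f(x)=g(Ax)$, also follow quickly. Put
\[
D_k(z):=\psi_k(z)-\psi_k(x_k)=\omega(z)-\omega(x_k)-\langle x_k^*,z-x_k\rangle,
\]
which is the Bregman distance used in \cite{DDZ}. For $z\in\overline X$, \eqref{growth} and \eqref{updown} give
\begin{equation}\label{fejer}
\tfrac\mu2\|z-x_k\|^2\le D_k(z),\qquad D_{k+1}(z)\le D_k(z)-c\|a_k\|^2.
\end{equation}

\begin{corollary}[{\cite[Theorems 4.1 and 4.4]{DDZ}}]
Run Algorithm \ref{alg} with rule {\rm(C)} or {\rm(E)}.
\begin{enumerate}
\item[(a)] The sequence $\{x_k\}$ converges to a point of $\overline X$.
\item[(b)] Let $s=\mu/L$ and $d_k:=\inf_{z\in\overline X}D_k(z)$. If $f(x_k)-\min f\ge\gamma d_k$ for some $\gamma>0$ and all $k$, then $d_{k+1}\le\bigl(1-(\frac{\mu\gamma}{2L})^2\bigr)d_k$ for all $k$.
\end{enumerate}
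\end{corollary}

\begin{proof}
(a) Take a cluster point $\hat x\in\overline X$. Since $x_k$ minimizes $\psi_k$ and $\psi_k-\omega$ is affine,
\[
D_k(\hat x)\le\psi_k(\hat x)+\psi_k(2x_k-\hat x)-2\psi_k(x_k)=\omega(\hat x)+\omega(2x_k-\hat x)-2\omega(x_k).
\]
The right-hand side tends to $0$ along a subsequence. By \eqref{fejer}, $D_k(\hat x)\to0$ and $x_k\to\hat x$.

(b) Convexity and \eqref{fejer} give
\[
\gamma d_k\le f(x_k)-\min f\le\|a_k\|\inf_{z\in\overline X}\|x_k-z\|\le\|a_k\|\sqrt{2d_k/\mu},
\]
so $\|a_k\|^2\ge\frac12\mu\gamma^2d_k$. Insert this in $d_{k+1}\le d_k-c\|a_k\|^2$, where $c=\frac{\mu}{2L^2}$.
\end{proof}

\subsection{Convergence with unbounded dual iterates}
Because the proof of Theorem \ref{main} never estimates $x_k^*$, it adapts to cases where no such estimate holds.

\begin{corollary}
Let $P$ be a closed convex polyhedron that meets $\overline X$. Theorem \ref{main} remains true if $\omega$ is finite, continuous and $\mu$-strongly convex on $P$, and equals $+\infty$ outside $P$.
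\end{corollary}

\begin{proof}
The facts \eqref{growth} and \eqref{dict} hold for proper closed strongly convex functions, so Lemma \ref{ascent} and its proof are unchanged. The iterates lie in $P$, as do $\bar x$ and any cluster point $\hat x$. Work along a subsequence tending to $\hat x$, and now take $v:=\frac12(\bar x-\hat x)\in\ker A$.

Consider one of the finitely many inequalities $\langle q,x\rangle\le r$ defining $P$. If $\langle q,v\rangle\le0$, then $x_k+v$ satisfies it because $x_k$ does. Otherwise, $\langle q,x_k+v\rangle\to\langle q,\bar x-v\rangle<r$. Hence $x_k+v\in P$ eventually, and we may pass to the limit in $\omega(x_k)\le\omega(x_k+v)$:
\[
\omega(\hat x)\le\omega\bigl(\tfrac12(\hat x+\bar x)\bigr)\le\tfrac12\omega(\hat x)+\tfrac12\omega(\bar x).
\]
Thus $\omega(\hat x)\le\omega(\bar x)$, and $\hat x=\bar x$ as before.
\end{proof}

For example, let $\omega(u)=\sum_ju_j\log u_j$ on $P=[0,1]^n$, with $0\log0=0$. Then $\nabla\omega^*(p)_j=\min\{1,e^{p_j-1}\}$. If $\bar x$ has a zero coordinate, as it does for $f(u)=\frac12u_1^2$, the same coordinate of $x_k^*$ tends to $-\infty$. The dual sequence then has no cluster point, yet $x_k\to\bar x$. Related work includes \cite{MP} on entropic mirror descent for linear systems and \cite{Pauwels} on the role of polyhedral domains in Bregman methods.

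\section{Conclusion}
The convergence theorem of Dai, Deng and Zhang follows from two elementary observations. Each cut raises the minimum of a strongly convex function without raising its value at the solution, which makes the cluster points feasible. Each iterate minimizes $\omega$ along $\ker A$, and this property passes to the limit, which makes them optimal. Bregman limit lemmas, dual compactness and multipliers can all be left out.

\end{document}
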